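\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\done}{\hfill$\square$}

\title{With Small Independent Users, Multidimensional Fees are Asymptotically Optimal in Equilibrium\\ (Unless the Block Limit Has a Sharp Corner)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when multidimensional base fees with pay-as-bid tips give asymptotically optimal welfare in every Bayes--Nash equilibrium, for users who choose both when to bid and how much. Each user has one small transaction, whose value may change arbitrarily over time. Private types are independent, aggregate demand follows an arbitrary public process, and each user is absent with probability bounded away from zero. Bids are sealed until the block is built, and a myopic builder packs them by rounding a fractional optimum. The benchmark is the best scheduler that sees all private types, observes aggregate demand online, and respects the resource targets.

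The answer depends only on the shape of the block limit. With a separate limit for each resource, gradient updates of the base fee are asymptotically optimal in every equilibrium if and only if the target-to-limit ratios sum to at most one. We give the corresponding criterion for every convex limit, and every smooth limit with headroom meets it. When the criterion holds strictly, the average welfare gap over $T$ blocks is $O(T^{-1/3})$, apart from a tick-size term and a fraction exponentially small in the inverse transaction size. The rate improves to $O(1/\sqrt T)$ when each user is present with probability at most $T^{-1/4}$, and no base fee rule can beat this rate.
\end{abstract}

\section{Introduction}
A blockchain sells several resources, such as computation and data, in a sequence of blocks. Under EIP-1559 and its multidimensional variants, each resource has a \emph{target}, which the network can sustain on average, and a larger \emph{limit}, which no block may exceed. The protocol posts a base fee for each resource and adjusts it toward the target. Users add tips, which decide who gets into a full block. The designer would like to know whether this mechanism gives the resources to the right transactions at the right times.

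\paragraph{Regret.}
Angeris, Diamandis, and Moallemi~\cite{ADM} showed that simple base fee updates have average regret $O(1/\sqrt T)$ against the best fixed prices. Their regret is measured in a dual objective, and it takes the transactions offered to each block as given. They ask whether a more natural model of the adversary permits stronger conclusions.

\paragraph{Users who wait.}
The transactions offered to a block depend on the fees. A user who expects a lower price will wait, and a user who expects congestion will go early or tip more. Waiting is difficult to handle even without incentives: with two resources, no online algorithm can guarantee more than about $7/8$ of the offline optimum~\cite{BEN}. The welfare analyses of~\cite{BN,BEN} allow transactions to wait but take their values as input, and both leave strategic users as an open direction.

\paragraph{This paper.}
We analyze the dynamic game among the users. An adversary chooses an arbitrary stochastic process for aggregate demand. The users know its law and observe it as it unfolds. The protocol knows nothing about it and responds only to resource usage. Each user has one small transaction and an independent private type, and may fail to show up. A myopic builder packs each block from sealed bids, which are then published.

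We compare the realized welfare with that of a central scheduler who knows the demand process and all private types, and who keeps each block's expected usage within the target. Theorem~1 shows that, under one condition on the block limit, \emph{every} equilibrium asymptotically matches this scheduler. In particular, when aggregate demand is predictable, every equilibrium asymptotically matches the offline optimum. Values may depend on time in any way, which covers patience, discounting, and deadlines. An attacker who openly spams the chain lowers the guarantee by only the amount it pays.

\paragraph{Sharp corners.}
We attach a \emph{corner index} $\rho$ to the block limit. If each resource has its own limit, then
\[
\rho=\sum_{i=1}^m \frac{\text{target of resource } i}{\text{limit of resource } i}.
\]
Asymptotic optimality holds when $\rho\le 1$. Theorem~2 shows that, whenever $\rho>1$, some equilibria lose a constant fraction of the welfare, however small the transactions are. This failure cannot occur with one resource. Ethereum's ratios for gas and blobs, $1/2$ and $2/3$~\cite{BEN}, give $\rho=7/6$. Rounding the corner of that box to an ellipse gives $\rho=5/6$, so a smaller block limit can have a strictly better equilibrium guarantee. Finally, Theorem~3 shows that every base fee rule has an average welfare gap of $\Omega(1/\sqrt T)$ on some market.

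\subsection{Related work}

\paragraph{Welfare of fee mechanisms.}
The view of base fees as dual variables comes from~\cite{DECA}, and the incentives of myopic users are studied in~\cite{Rou}. Babaioff and Nisan~\cite{BN} prove near-optimal welfare for one resource and fully patient, nonstrategic users. They also show that no online algorithm extends this to three resources or to mixed patience. Ben Eliezer and Nisan~\cite{BEN} give constant-factor guarantees for several resources, again without incentives. These results compare with the offline optimum on adversarial inputs. Our scheduler cannot foresee aggregate shocks, which is why their impossibility results do not apply. Turning dual regret into primal value is standard in online allocation~\cite{BLM}, and the link between gradient descent and allocative efficiency also appears in the study of waiting lists~\cite{ALQS}.

\paragraph{Large auctions.}
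Asymptotic efficiency of one-shot auctions is studied in~\cite{Swi,FILRS,HSV}. The closest result is that of Feldman et al.~\cite{FILRS}, for simultaneous uniform-price auctions in which each bidder may fail to arrive. We borrow that assumption, which goes back to Swinkels~\cite{Swi}, and the smoothness method of summing the payoffs of unilateral deviations.

\paragraph{Sequential auctions.}
In sequential auctions, opponents can react to a deviation. The guarantees for unit-demand bidders in~\cite{PST,ST} lose constant factors. Syrgkanis and Tardos~\cite{ST} hide a deviation by having the bidder imitate equilibrium play until the right moment. Our deviator imitates its own absence. Related ideas appear in Myerson's Poisson games~\cite{Mye} and in work on when noise makes individual players negligible~\cite{FLP}.

\section{Problem set up}
We first describe the game, then the benchmark, and then the corner index. All random variables in the model take finitely many values, and vector inequalities are elementwise.

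\subsection{The fee market}

\paragraph{Resources.}
There are $m$ resources and blocks $t=1,\dots,T$. We choose units so that the target is the all-ones vector $\ones$. The usage $y_t$ of block $t$ must lie in the \emph{block limit} $K\subseteq[0,B]^m$. This set is compact, convex, and downward closed in $\reals_+^m$. It has headroom, meaning that $(1+\sigma)\ones\in K$ for some $\sigma>0$. Its support function satisfies
\begin{equation}\label{eq:h}
h(\pi)=\max_{y\in K}\pi^Ty\ \ge\ \|\pi\|_1 \qquad\text{for all }\pi\ge0.
\end{equation}

\paragraph{Demand.}
The state of the world $\omega=(\omega_1,\dots,\omega_T)$ has an arbitrary joint law. There are finitely many potential users $j$. Their private types $\theta_j$ are independent of each other and of $\omega$, but need not be identically distributed. The type determines a resource vector $a_j\in[0,\alpha]^m$. The value $q_{jt}\ge 0$ of inclusion in block $t$ is an arbitrary function of $\theta_j$ and $\omega_1,\dots,\omega_t$.

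A value $q_{jt}=0$ means that the transaction is unavailable, for example because it has not arrived or has expired. The state can therefore cause arbitrarily correlated surges in arrivals and values. Each user has an \emph{absent} type $\emptyset$ whose values are all zero, and we assume that
\[
\Pr(\theta_j\ne\emptyset)\le\nu<1.
\]
A large population with small $\nu$ approximates Poisson arrivals.

\paragraph{Bidding.}
Block $t$ is produced in four steps.
\begin{enumerate}
\item The protocol posts base fees $p_t\in\reals^m_+$, based on the public history.
\item The state $\omega_t$ is revealed. A spammer may then publicly place bids, with resource vectors in $[0,\alpha]^m$ and nonnegative tips, following any fixed strategy based on the public history.
\item Simultaneously, each user who has $q_{jt}>0$ and has not yet been included either stays silent or bids $(a_j,\beta_j)$. The tip $\beta_j$ lies in $\{0,\delta,2\delta,\dots,\beta_{\max}\}$, where $\delta>0$ is the tick size and $\beta_{\max}$ exceeds all values.
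\item The builder selects bids. Each selected bid pays $p_t^Ta_j+\beta_j$. All bids, their senders, and the block become public.
\end{enumerate}
A user who is not selected may bid again later, with any tip. A user's payoff is its value minus its payment if it is included, and zero otherwise. An \emph{equilibrium} is any mixed Bayes--Nash equilibrium of this finite game, so one always exists.

\paragraph{Block building.}
Given bids $(a_k,\beta_k)$, the builder considers the problem
\begin{equation}\label{eq:pack}
\text{maximize}\quad \sum_k\beta_kx_k\qquad\text{subject to}\quad \sum_k a_kx_k\in K,\quad 0\le x\le\ones.
\end{equation}
It picks an extreme point of the optimal set, includes the bids with $x_k=1$, and then adds further bids until no more fit. Identical bids are treated symmetrically. With one resource, this is the usual packing by tip per unit of gas.

\paragraph{The dual problem.}
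The dual of~\eqref{eq:pack} is to minimize
\begin{equation}\label{eq:dual}
h(\pi)+\sum_k(\beta_k-\pi^Ta_k)_+
\end{equation}
over $\pi\ge0$. The origin is interior to $K-\reals^m_+$, so strong duality holds and the minimum is attained. Every optimal pair $(x,\pi)$ satisfies
\begin{equation}\label{eq:cs}
\pi^T\sum_ka_kx_k=h(\pi),\qquad x_k=1\ \text{ if }\beta_k>\pi^Ta_k,\qquad x_k=0\ \text{ if }\beta_k<\pi^Ta_k.
\end{equation}
An extreme optimal point has at most $m$ fractional entries, since otherwise we could perturb them in both directions without changing the usage. By~\eqref{eq:h} and~\eqref{eq:cs}, a fractional bid has $\beta_k=\pi^Ta_k\le\alpha h(\pi)$, and $h(\pi)$ is at most the optimal value. The builder therefore collects at least $1-m\alpha$ times the optimal value of~\eqref{eq:pack}.

\paragraph{Welfare.}
Let $W$ be the total value of the included user transactions, and let $C$ be the spammer's total payment. The \emph{overuse} of resource $i$ is
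\[
Z_i=\max_I\sum_{t\in I}\big((y_t)_i-1\big),
\]
where $I$ ranges over intervals of blocks, including the empty one. The designer assigns a cost $M>0$ to each unit of overuse, so the \emph{net welfare} is $W-M\ones^TZ$.

\paragraph{Base fees.}
Our main rule is the gradient update of~\cite{DECA,ADM}, clipped elementwise:
\begin{equation}\label{eq:rule}
p_1=0,\qquad p_{t+1}=\operatorname{clip}_{[0,M]}\big(p_t+\eta(y_t-\ones)\big),\qquad \eta=\frac{M}{BL}.
\end{equation}
The integer $L\in\{1,\dots,T\}$ sets the time scale, since each price moves by at most $M/L$ per block. We treat the multiplicative update in~\S\ref{sec:ext}.

\subsection{The benchmark}
A \emph{scheduler} chooses fractions $X_{jt}\ge0$ with $\sum_tX_{jt}\le1$, and with $X_{jt}=0$ when $q_{jt}=0$. Each $X_{jt}$ may depend on $\omega_1,\dots,\omega_t$ and on the types of \emph{all} users, including those who have not yet arrived. The scheduler's value, number of transactions, and loads are
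\[
V=\E\sum_{j,t}q_{jt}X_{jt},\qquad N=\E\sum_{j,t}X_{jt},\qquad \hat y_t=\E\Big[\sum_ja_jX_{jt}\ \Big|\ \omega\Big].
\]
Let $V^\star$ be the largest value of a scheduler that always has $\hat y_t\le\ones$, and let $N^\star$ be the number of transactions of a maximizer.

Thus $V^\star$ bounds the expected welfare of every online algorithm or mechanism whose blocks stay within the target, even one tailored to the demand process. If $\omega$ is deterministic, then $V^\star$ also bounds the expected offline optimum with such blocks.

\subsection{The corner index}
For $u\in K$ and $\gamma\ge0$, define
\[
Q_\gamma(u)=\{\pi\ge0\mid h(\pi)\le1+3\gamma,\ \ h(\pi)-\pi^Tu\le2\gamma\},\qquad d^\gamma_i(u)=\max_{\pi\in Q_\gamma(u)}\pi_i.
\]
These sets contain zero and are compact by~\eqref{eq:h}. Write $d=d^0$. The \emph{corner index} of $K$ is
\[
\rho=\sup_{u\in K}\ \ones^Td(u).
\]

\paragraph{Interpretation.}
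Suppose a full block has usage $u$ and pays one unit of tips. Its shadow prices lie in $Q_0(u)$, and $d_i(u)$ is the highest of these prices for resource $i$. The index is the cost of buying the target bundle when each resource is bought separately, at its own worst price.

\paragraph{Examples.}
The box $\{y\mid 0\le y\le b\}$ has $d_i(u)\le1/b_i$, with equality at $u=b$, so $\rho=\sum_i1/b_i$.

Call $K$ \emph{smooth} if each $Q_0(u)$ is a point or a segment. Then $d(u)\in Q_0(u)$, so $h(d(u))\le1$ and $\rho\le1/(1+\sigma)<1$. Every one-dimensional limit is smooth. So is the ellipsoid $\{y\ge0\mid\sum_i(y_i/b_i)^2\le1\}$, for which $\rho=(\sum_ib_i^{-2})^{1/2}$. Taking $b=(2,3/2)$ gives the values $7/6$ and $5/6$ quoted in the introduction.

\section{Bounding the gap}
This section proves the following result.

\paragraph{Theorem 1.}
\emph{Suppose $\rho<1$. There is a constant $c>0$, depending only on $K$, such that if $\alpha\le c(1-\nu)$ and the base fees follow~\eqref{eq:rule}, then every equilibrium satisfies}
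\begin{equation}\label{eq:main}
\E[W-M\ones^TZ]\ \ge\ (1-\eps)V^\star-\delta N^\star-\E C-mMB\Big(L+\frac{T}{2L}+\frac{4\nu T}{\sqrt L}\Big),
\end{equation}
\emph{where $\eps=\exp(-c(1-\nu)/\alpha)$.}

\paragraph{Discussion.}
With $L=\lceil T^{2/3}\rceil$, the last term is at most $7mMB\,T^{2/3}$. If $\nu\le T^{-1/4}$, then $L=\lceil\sqrt T\rceil$ makes it at most $7mMB\sqrt T$. Suppose in addition that there is no spam, $V^\star=O(T)$, $\alpha\le c(1-\nu)/\log T$, and $\delta N^\star=O(\sqrt T)$. Then the whole average gap is $O(1/\sqrt T)$.

The proof has three steps. We first find tips that almost guarantee inclusion, and at which the scheduler's load costs no more than the builder's expected revenue. We then show that each user can wait for the block that the scheduler would give it without provoking a reaction. Finally, we use regret to compare the base fees on the scheduler's load with those actually collected.

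\subsection{Safe tips}
Call a compact set $\Y\subseteq K$ \emph{admissible} if $\sup\{w^Td(u)\mid w\in\Y,\ u\in K\}<1$. For Theorem~1 we need only $\Y=[0,1]^m$, which is admissible exactly when $\rho<1$.

\paragraph{Constants.}
For any admissible $\Y$, there is $\gamma\in(0,1/4)$ such that
\begin{equation}\label{eq:gamma}
(w+\gamma\ones)^Td^\gamma(u)\le1-4\gamma\qquad\text{for all }w\in\Y,\ u\in K.
\end{equation}
If not, take violations $(w,u)$ along a sequence $\gamma\to0$, together with points $\pi^i\in Q_\gamma(u)$ attaining $d^\gamma_i(u)$. Pass to a subsequence on which all of these converge. The limits satisfy $\pi^i\in Q_0(u)$ and $\sum_iw_i\pi^i_i\ge1$, which contradicts admissibility.

Fix such a $\gamma$ and set
\[
\alpha'=\frac{\alpha}{1-\nu},\qquad \eps_0=2m\exp\Big(-\frac{\gamma^4}{12B\alpha'}\Big).
\]
Choose $c\in(0,1]$, depending only on $K$ and $\Y$, so that $\alpha'\le c$ implies
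\[
m\alpha'\le\gamma^2/2,\qquad \eps_0\le\gamma,\qquad 2\eps_0\le\eps=e^{-c/\alpha'}.
\]
We assume $\alpha'\le c$ for the rest of this section. If $S$ is a sum of independent random vectors in $[0,\alpha']^m$ and $\E S\le B\ones$, then Bernstein's inequality and a union bound give
\begin{equation}\label{eq:bern}
\Pr\big(\|S-\E S\|_\infty>\gamma^2/2\big)\le\eps_0.
\end{equation}

\paragraph{Lemma 1.}
\emph{Suppose a block receives independent random bids with resource vectors in $[0,\alpha]^m$, where silence counts as the bid $(0,0)$. Let $\tau$ be the builder's expected tip revenue. There is a deterministic vector $\bar\pi\ge0$ with the following properties.}
\begin{enumerate}
\item[(a)] \emph{We have $\bar\pi^T(w+\gamma\ones)\le\tau$ for every $w\in\Y$.}
\item[(b)] \emph{If any one bid is replaced by a fixed bid $(a,\beta)$ with $a\in[0,\alpha]^m$ and $\beta>\bar\pi^Ta$, then the new bid is included with probability at least $1-\eps_0$.}
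\end{enumerate}

\paragraph{Proof.}
Consider an averaged version of~\eqref{eq:pack}, with limit $(1-\gamma)K$. It has one item for each bidder and each of that bidder's possible bids, and the item's size and tip are scaled by the probability of the bid. Take an optimal pair $(x^\circ,\pi^\circ)$. Let $x^\circ_k$ denote the fraction assigned to the realized bid of bidder $k$, and put
\[
y^\circ=\sum_ka_kx_k^\circ,\qquad \mu=h(\pi^\circ).
\]
Then $y^\circ$ is a sum of independent vectors, and $\E y^\circ=(1-\gamma)u$ for some $u\in K$. By~\eqref{eq:cs}, $(\pi^\circ)^Tu=\mu$. We claim that
\[
\bar\pi=\mu\,d^\gamma(u)
\]
has both properties. Call a realization \emph{typical} if $\|y^\circ-(1-\gamma)u\|_\infty\le\gamma^2$.

For (a), the realization is typical with probability at least $1-\eps_0$. In that case $y^\circ\le(1-\gamma)u+\gamma\ones\in K$, so $x^\circ$ is feasible for the realized problem~\eqref{eq:pack}. By~\eqref{eq:cs} and~\eqref{eq:h}, its value is
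\[
\sum_k\beta_kx^\circ_k\ge(\pi^\circ)^Ty^\circ\ge(1-2\gamma)\mu.
\]
Hence $\tau\ge(1-\eps_0)(1-m\alpha)(1-2\gamma)\mu\ge(1-4\gamma)\mu$, and (a) follows from~\eqref{eq:gamma}.

For (b), give the new bid the fraction one if $\beta>(\pi^\circ)^Ta$ and zero otherwise, and recompute $y^\circ$. Each coordinate of its mean moves by at most $\alpha\le\gamma^2/2$. So the realization is still typical with probability at least $1-\eps_0$.

Let $\pi$ minimize~\eqref{eq:dual} for a typical realization. We have
\[
\sum_k(\beta_k-\pi^Ta_k)_+\ge\sum_kx^\circ_k(\beta_k-\pi^Ta_k),
\]
and this holds with equality when $\pi$ is replaced by $\pi^\circ$. Comparing the dual objective at the two points gives
\[
h(\pi)-\pi^Ty^\circ\le\mu-(\pi^\circ)^Ty^\circ.
\]
By typicality and~\eqref{eq:h}, this implies
\[
(\gamma-\gamma^2)h(\pi)+(1-\gamma)\big(h(\pi)-\pi^Tu\big)\le(\gamma+\gamma^2)\mu.
\]
Both terms on the left are nonnegative, and $(1+\gamma)/(1-\gamma)\le1+3\gamma\le2$. Therefore $h(\pi)\le(1+3\gamma)\mu$ and $h(\pi)-\pi^Tu\le2\gamma\mu$. This says that $\pi\in\mu Q_\gamma(u)$, also when $\mu=0$, and so $\pi\le\bar\pi$. The new bid then has $\beta>\pi^Ta$, and~\eqref{eq:cs} forces the builder to include it.\done

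\subsection{Waiting in silence}
Fix any base fee rule and any equilibrium. Let $H_t$ be the public history at the moment when users bid in block $t$.

\paragraph{Conditional independence.}
Let $\vartheta_j$ consist of user $j$'s type and realized pure strategy. For a history $H$ of positive probability, the event $\{H_t=H\}$ is an intersection of separate conditions. For each $j$, it requires that $\vartheta_j$ produce, at each earlier stage of $H$, the action recorded in $H$. The remaining requirements involve only $\omega$ and the randomness of the protocol, builder, and spammer. The $\vartheta_j$ are thus still independent given $H_t$, and so are the bids in block $t$. (The spam bids are constants given $H_t$.)

Lemma~1 now gives a vector $\bar\pi_t$ and an expected tip revenue $\tau_t$, both functions of $H_t$. Conditioning further on $\theta_j=\emptyset$ does not change the law of the other bids.

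\paragraph{Reweighted loads.}
Fix a scheduler whose loads always lie in $\Y$. Define
\[
\bar q_{jt}=\E[q_{jt}X_{jt}\mid\omega],\qquad \bar a_{jt}=\E[a_jX_{jt}\mid\omega],\qquad \bar n_{jt}=\E[X_{jt}\mid\omega].
\]
Let $\zeta_j$ be the indicator of $\{\theta_j=\emptyset\}$ divided by the probability of that event, and set
\[
\tilde y_t=\sum_j\zeta_j\bar a_{jt}.
\]
The $\zeta_j$ are independent of each other and of $\omega$. They have mean one, variance at most $\nu/(1-\nu)$, and size at most $1/(1-\nu)$. Also, $\sum_j\bar a_{jt}=\hat y_t$ and $\sum_t\bar a_{jt}\le\nu\alpha\ones$.

\paragraph{Lemma 2.}
\emph{For every base fee rule, every equilibrium, and every such scheduler,}
\begin{equation}\label{eq:key}
\E\Big[W+C-\sum_tp_t^Ty_t\Big]\ \ge\ \max\Big\{0,\ (1-\eps)V-\delta N-\E\sum_tp_t^T\tilde y_t\Big\}.
\end{equation}

\paragraph{Proof.}
Let $U_j$ be the ex ante equilibrium payoff of user $j$. The left side of~\eqref{eq:key} equals $\sum_jU_j+\E\sum_t\tau_t$. It is nonnegative, because a user can always stay silent.

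Let $x_{jt}(\theta)=\E[X_{jt}\mid\theta_j=\theta,\omega]$. Types are independent of $\omega$, so this depends only on $\theta$ and $\omega_1,\dots,\omega_t$. Consider the following deviation for user $j$ with type $\theta$.
\begin{itemize}
\item Draw a uniform number in $[0,1]$. Stay silent until the first block $t$, if any, at which $\sum_{s\le t}x_{js}(\theta)$ exceeds that number. This selects block $t$ with probability $x_{jt}(\theta)$.
\item In that block, if $q_{jt}>(p_t+\bar\pi_t)^Ta_j+\delta$, bid the smallest tip strictly above $\bar\pi_t^Ta_j$. Never bid otherwise.
\end{itemize}
Until it bids, the deviator is indistinguishable from an absent user. The history it faces therefore has exactly the equilibrium law conditional on $\theta_j=\emptyset$. Given that history, its bid succeeds with probability at least $1-\eps_0$, by Lemma~1(b). The equilibrium condition gives
\begin{align*}
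U_j&\ge(1-\eps_0)\sum_{t}\sum_\theta\Pr(\theta_j=\theta)\,\E\Big[x_{jt}(\theta)\big(q_{jt}(\theta)-(p_t+\bar\pi_t)^Ta_j(\theta)-\delta\big)_+\ \Big|\ \theta_j=\emptyset\Big]\\
&\ge(1-\eps_0)\,\E\sum_t\zeta_j\big(\bar q_{jt}-(p_t+\bar\pi_t)^T\bar a_{jt}-\delta\bar n_{jt}\big)_+.
\end{align*}

Let $G_t$ be the indicator of the event $\tilde y_t\le\hat y_t+\gamma\ones$. When $G_t=1$, Lemma~1(a) gives $\bar\pi_t^T\tilde y_t\le\tau_t$. Using $(z)_+\ge G_tz$ and summing over users, we obtain
\[
\sum_jU_j\ge(1-\eps_0)\,\E\sum_{j,t}G_t\zeta_j\bar q_{jt}-\E\sum_tp_t^T\tilde y_t-\E\sum_t\tau_t-\delta N.
\]
To bound the first term, condition on $\omega$ and on $\theta_j=\emptyset$. The vector $\sum_{k\ne j}\zeta_k\bar a_{kt}$ is a sum of independent vectors in $[0,\alpha']^m$ with mean at most $\hat y_t$. User $j$ adds at most $\alpha'\le\gamma^2/2$ to each coordinate. By~\eqref{eq:bern}, $\E[G_t\zeta_j\mid\omega]\ge1-\eps_0$. The first term is therefore at least $(1-\eps_0)^2V\ge(1-\eps)V$.\done

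\subsection{Regret bounds for the base fee}
It remains to compare $\sum_tp_t^Ty_t$ with $\sum_tp_t^T\tilde y_t$ under rule~\eqref{eq:rule}. We work with one resource at a time and drop its index.

\paragraph{Regret.}
The usual inequality for projected gradient descent~\cite{Zin} states that, for any $r\in[0,M]$,
\[
(1-y_t)(p_t-r)\le\frac{(p_t-r)^2-(p_{t+1}-r)^2}{2\eta}+\frac{\eta B^2}{2}.
\]
Let $t_1\le t<t_2$ be an interval attaining $Z$. Use $r=M$ on this interval and $r=0$ elsewhere. The numerators telescope to $2M(p_{t_2}-p_{t_1})-p_{T+1}^2\le2M^2$, so
\begin{equation}\label{eq:regret}
\sum_tp_t(1-y_t)+MZ\le\frac{M^2}{\eta}+\frac{\eta B^2T}{2}=MB\Big(L+\frac{T}{2L}\Big).
\end{equation}

\paragraph{Reactions to absence.}
The error $e_t=\tilde y_t-\hat y_t$ has mean zero. It may still be correlated with $p_t$, because other users can react to who has appeared. The slow movement of the price limits this effect.

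Let $I$ be an interval of at most $L$ blocks, and put $A_j=\sum_{t\in I}\bar a_{jt}$. Then $A_j\le\nu\alpha$, $\sum_jA_j\le BL$, and $\sum_{t\in I}e_t=\sum_j(\zeta_j-1)A_j$. Conditioning on $\omega$ gives
\[
\E\Big(\sum_{t\in I}e_t\Big)^2\le\frac{\nu}{1-\nu}\cdot\nu\alpha\cdot BL\le\nu^2BL.
\]
Now split the horizon into at most $2T/L$ windows of length at most $L$. In a window ending at block $t'$, let $S_t$ be the partial sums of the errors. Summation by parts gives
\[
\sum_tp_te_t\le M|S_{t'}|+\frac ML\sum_{t<t'}|S_t|,
\]
whose expectation is at most $2M\nu\sqrt{BL}$. Adding the windows and using $B\ge1$,
\begin{equation}\label{eq:noise}
\E\sum_{t=1}^Tp_t(\tilde y_t-\hat y_t)\le\frac{4MB\nu T}{\sqrt L}.
\end{equation}

\paragraph{Proof of Theorem 1.}
Sum~\eqref{eq:regret} and~\eqref{eq:noise} over resources and substitute into~\eqref{eq:key}. For every scheduler with loads in $\Y$, we get
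\begin{equation}\label{eq:general}
\begin{aligned}
\E[W-M\ones^TZ]\ge{}&(1-\eps)V-\delta N-\E C-\E\sum_tp_t^T(\hat y_t-\ones)\\
&-mMB\Big(L+\frac T{2L}+\frac{4\nu T}{\sqrt L}\Big).
\end{aligned}
\end{equation}
Take $\Y=[0,1]^m$ and the scheduler attaining $V^\star$. Then $p_t^T(\hat y_t-\ones)\le0$, which gives~\eqref{eq:main}.\done

\subsection{Extensions}\label{sec:ext}
Each extension below assumes $\alpha\le c(1-\nu)$, where $c$ is the constant for the set $\Y$ being used.

\paragraph{Any block limit.}
Suppose $\rho\ge1$ and fix $0<r<1/\rho$. The set $[0,r]^m$ is admissible, and we may scale the optimal scheduler by $r$. Then~\eqref{eq:main} holds with $rV^\star$ in place of $V^\star$. Asymptotic optimality therefore extends to $\rho=1$. In general, every equilibrium asymptotically retains at least a $1/\rho$ fraction of $V^\star$.

\paragraph{Elastic schedulers.}
The mechanism may exceed the target temporarily, and we can give the benchmark similar freedom. If $K$ is smooth, then $rK$ is admissible for every $r\in(0,1)$, since $w^Td(u)\le rh(d(u))\le r$ for $w\in rK$. Consider any scheduler with $\hat y_t\in rK$ and $\sum_{t\in I}(\hat y_t-\ones)\le\Delta\ones$ on every interval $I$.

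For each resource and level $\ell\ge0$, the set $\{t\mid p_t>\ell\}$ is a union of maximal intervals. Their number, integrated over $\ell$, is the total upward movement of the price, which is at most $MT/L$. Hence
\[
\sum_tp_t^T(\hat y_t-\ones)\le mM\Delta T/L.
\]
By~\eqref{eq:general}, the bound~\eqref{eq:main} holds against this scheduler with this one additional loss. For any $\Delta=o(T)$, a suitable $L$ makes all terms involving $L$ sublinear.

\paragraph{A multiplicative update.}
Suppose $\rho<1$ and each price follows
\[
p_1=p_{\min}>0,\qquad p_{t+1}=\max\{p_{\min},\,p_te^{\eta(y_t-1)}\},
\]
for any $\eta>0$. Convexity gives $e^{\eta y}\le1+y(e^{\eta B}-1)/B$ on $[0,B]$, and the floor adds at most $(1-e^{-\eta})p_{\min}$. Thus
\[
p_{t+1}-p_t\le e^{-\eta}\,\frac{e^{\eta B}-1}{B}\,p_ty_t-(1-e^{-\eta})(p_t-p_{\min}).
\]
Summing over $t$ gives
\[
\sum_tp_ty_t\ge\varphi\sum_t(p_t-p_{\min}),\qquad\text{where}\quad\varphi=\frac{B(e^\eta-1)}{e^{\eta B}-1}\le1.
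\]
For the optimal scheduler, $\tilde y_t\le\ones/(1-\nu)$. The maximum in~\eqref{eq:key} is at least $\varphi(1-\nu)$ times its second argument. Every equilibrium therefore satisfies
\[
\E W\ge\varphi(1-\nu)(1-\eps)V^\star-\delta N^\star-\E C-mTp_{\min}.
\]
For $B=2$ and $\eta=1/8$, we have $\varphi>0.93$. This bound concerns gross welfare. As in~\cite{BN}, the overuse is at most $\eta^{-1}\log(p_{\max}/p_{\min})$, where $p_{\max}$ is the highest price reached.

\section{Lower bounds}
We now show that both the threshold $\rho=1$ and the rate $1/\sqrt T$ are tight. Neither construction uses spam, and in both each potential user is present with probability exactly $\nu$.

\subsection{Sharp corners}
At a sharp corner, users of different resources may together be worth more than the transactions filling the block, although none of them can outbid those transactions alone.

\paragraph{Theorem 2.}
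\emph{Suppose $\rho>1$. There is $c'>0$, depending only on $K$, such that the following holds for every $\nu\in(0,1)$, all sufficiently large $n$ and $T$, and rule~\eqref{eq:rule} with any $M$ and $L$. There is a market with $\alpha=B/n$, $\delta=1/n^2$, and deterministic $\omega$, and an equilibrium of it, in which}
\[
V^\star\ge c'T,\qquad \delta N^\star=O(T/n),\qquad \E W\le(1-c')V^\star.
\]

\paragraph{Construction.}
Choose $u\in K$ such that $d=d(u)$ has $\ones^Td>1$. Choose $\lambda,\kappa\in(0,1)$ with $\lambda\ones^Td\ge1+3\kappa$. For each $i$ with $d_i>0$, take $\pi^i\in Q_0(u)$ attaining $d_i$. Maximality gives $(\pi^i)^Tu=h(\pi^i)=1$, and~\eqref{eq:h} gives $d_i\le1$.

Divide time into rounds, leaving any remaining blocks without demand. A round has an \emph{early} block and a \emph{late} block, each followed by $\lceil B\rceil$ blocks without demand. The base fee is therefore zero in every early and late block, whatever the users do. Each round has its own users, of two kinds.
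\begin{itemize}
\item For each $i$ with $d_i>0$, there are $\lfloor n/\nu\rfloor$ potential \emph{specialists}. Each uses $1/n$ of resource $i$ and nothing else. Its value is $\kappa/(mn)$ in the early block and $\lambda d_i/n$ in the late block.
\item There are $\lceil2n/\nu\rceil$ potential \emph{generalists}. Each has resource vector $u/n$ and value $1/n$, and is available only in the late block.
\end{itemize}

\paragraph{Strategies.}
Specialists bid a zero tip in the early block. If all early bids are included, then generalists tip $1/n-\delta$ in the late block. Otherwise we say that the early block \emph{overflows}. In that case, the excluded specialists and the generalists play any equilibrium of the one-block game among themselves.

\paragraph{Proof.}
Since $(1+\sigma)\ones\in K$, Chernoff bounds give a number $\eps_n=e^{-\Omega(n)}$ that bounds two probabilities, even conditional on a given user being present. The first is that the early block overflows. The second is that fewer than $n$ other generalists are present.

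Suppose at least $n$ generalists tip $1/n-\delta$ and there is exactly one additional bid. Suppose this bid comes from a specialist tipping at most its value, or from a generalist tipping less than the others. We claim that it is excluded. Put $\pi=(1-1/n)\pi^i$, where $i$ is the specialist's resource, or any index with $d_i>0$ for a generalist. The prescribed bids have $\beta=\pi^Ta$. The additional bid has $\beta<\pi^Ta$ once $1-1/n>\lambda$. The dual value of $\pi$ is $1-1/n$, which $n$ generalists attain, so $\pi$ is optimal. The extreme optimal points of~\eqref{eq:pack} therefore select exactly $n$ prescribed bids. These use $u$, and nothing further fits because $(\pi^i)^T(u+a)>1=h(\pi^i)$. This proves the claim.

A specialist who follows the strategy earns at least $(1-\eps_n)\kappa/(mn)$. A positive early tip earns at most $\kappa/(mn)-\delta+\eps_n/n$. Skipping the early block earns at most $2\eps_n/n$, by the claim. Both deviations are worse for large $n$.

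When there is no overflow, a generalist who follows the strategy earns at least $\delta/10$. Indeed, with probability at least $1/2$ there are at most $5n$ generalists, and they are treated symmetrically. A higher tip earns at most zero, and a lower tip earns at most $\eps_n/n$. Play after an overflow is optimal by construction. The strategies thus form an exact equilibrium for large $n$.

In each round, the early block has expected value at most $\kappa$, and the generalists contribute at most one. Specialists appear in the late block only after an overflow, and then contribute at most $mB$. The expected welfare per round is at most $1+\kappa+mB\eps_n$. A scheduler can instead put all specialists in the late block. Its load is at most $\ones$, and its value per round is at least $(1-1/n)(1+3\kappa)$. Rounds have constant length and $O(n)$ users in expectation, which gives all three claims.\done

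\subsection{The square root rate}
The lower bound of~\cite{ADM} concerns dual regret. We also use a random walk, but here it drives the users' values, and the bound is on realized net welfare.

\paragraph{Theorem 3.}
\emph{Let $m=1$ and $K=[0,2]$. Fix any $T$, $\nu\in(0,1)$, $\delta>0$, and integer $n\ge200$. There is a market with $\alpha=1/n$ and values per unit at most $M$ in which every base fee rule and every equilibrium satisfy}
\[
V^\star-\E[W-MZ]\ge\frac{M\sqrt T}{224}.
\]
\emph{The rule may be randomized and may know the law of demand.}

\paragraph{Construction.}
Let the $\omega_t$ be independent uniform signs, and let $\kappa=M/(8\sqrt T)$. Define
\[
v_1=M/2,\qquad v_{t+1}=v_t+\kappa_t\omega_t,
\]
where $\kappa_t=\kappa$ if $|v_t-M/2|<M/4$ and $\kappa_t=0$ otherwise. The walk stays in $[M/8,7M/8]$.

Every user has size $1/n$ and is available in only one block. Block $t$ has $\lceil n/\nu\rceil$ potential users, and another $\lceil n/(2\nu)\rceil$ who are available only if $\omega_t=1$. All have the value per unit $\bar v_t=(v_t+v_{t+1})/2$. A scheduler can keep its load at exactly one, so $V^\star\ge\E\sum_t\bar v_t$.

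\paragraph{Proof.}
Condition on the history through the posting of $p_t$, and suppose $\kappa_t>0$. Let $y^+$ and $y^-$ be the expected usage given $\omega_t=1$ and $\omega_t=-1$. Every bid wins with positive probability, since all other users may be absent.

If $p_t>v_t-\kappa/2$, then nobody bids when $\omega_t=-1$, so $y^-=0$. Otherwise, every present user bids when $\omega_t=1$. Their number has mean between $1.5n$ and $2n$ and variance at most $2n$. So $y^+\ge1.5-\sqrt{2/n}\ge1.4$, while $y^-\le1+1/n\le1.05$. In both cases $y^-\le\frac34y^+$, which gives
\begin{equation}\label{eq:cov}
\E[\kappa_t\omega_ty_t]\ge\tfrac17\,\E[\kappa_ty_t].
\end{equation}

Let $z_t=\sum_{s\le t}(y_s-1)$. Summation by parts gives
\[
v_{T+1}z_T=\sum_t\Big(\bar v_t+\frac{\kappa_t\omega_t}{2}\Big)(y_t-1)+\sum_t\kappa_t\omega_tz_{t-1}.
\]
The last sum has mean zero, as does $\sum_t\kappa_t\omega_t$. Since $W=\sum_t\bar v_ty_t$, we get
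\begin{align*}
V^\star-\E[W-MZ]&\ge\frac12\,\E\sum_t\kappa_t\omega_ty_t+\E[MZ-v_{T+1}z_T]\\
&\ge\frac1{14}\,\E\sum_t\kappa_ty_t+\frac M8\,\E|z_T|.
\end{align*}
The second line uses~\eqref{eq:cov}, the bound $Z\ge(z_T)_+$, and the range of the walk.

By the maximal inequality for martingales, the probability that some $\kappa_t$ is zero is at most $\kappa^2T/(M/4)^2=1/4$. Since $y_t\le2$ and $\sum_ty_t=T+z_T$, it follows that
\[
\E\sum_t\kappa_ty_t\ge\kappa\big(T/2-\E|z_T|\big).
\]
As $\kappa\le M/8$, the gap is at least $\kappa T/28=M\sqrt T/224$.\done

\section{Conclusion}
For small users with independent types and uncertain participation, a base fee that responds only to past usage is enough to match a scheduler who knows every private value. This holds asymptotically in every equilibrium exactly when the corner index of the block limit is at most one. A designer who adds resources with separate limits should therefore watch the sum of the target-to-limit ratios, and can bring the index down by adding headroom or by rounding the corner.

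Our constant $c$ comes from a compactness argument, so the results do not give numerical guarantees at present transaction sizes, particularly for blobs. They also do not cover users with many transactions, builders who plan across blocks, or demand shocks that users cannot observe. We do not know whether the $T^{-1/3}$ rate for constant $\nu$ can be improved, or what the exact worst-case loss is when $\rho>1$.

\end{document}
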